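\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs,tabularx,natbib,hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathsf{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Turnout-Contingent Entry Fees in Content Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that rewards creators by rank can charge an entry fee and return it through the rewards. If every entrant gets the fee back, nobody is deterred, and in a large market the best item may reach only half of the quality that the budget could finance. We ask how much a fee can achieve when the refund depends on how many creators enter. For identical creators, free entry, a unit budget and any fee $\xi>0$, we determine exactly the fraction $R(\xi)$ of the first-best expected maximum quality that can be guaranteed over all convex costs. The optimal guarantee comes from a threshold rule: entrants share the budget equally when turnout is low, and compete for the budget and all the fees when it is high. We prove that $R(\xi)-1/2\sim\sqrt{\xi/(8\pi)}$ as $\xi\to0$, and that $1-R(\xi)\sim(\ln\ln\xi)^2/\ln\xi$ as $\xi\to\infty$. With $n$ potential creators and an unrestricted fee, the fraction is $1-(\ln n+O(1))/n$.
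\end{abstract}

\section{Introduction}

Comparing items is often easier than measuring their quality, so many content platforms pay by rank. This is wasteful when users care mainly about the best item. With $n$ identical creators and linear costs, giving the whole budget to the winner is optimal, and yet only a fraction $n/(2n-1)$ of it goes into producing the winning item.

\citet{ZXC} studied two kinds of entry barrier in such markets. A \emph{structural} barrier arises when the reward of each rank does not increase with the number of creators. A \emph{strategic} barrier is an entry fee, which their Entry Fee Reallocation Mechanism (EFRM) returns through the rewards. The first analysis lets rewards depend on turnout but has no fee. The second has a fee, but turnout is fixed and even the last creator recovers it. We put the two together and ask: \emph{how much quality can a fee of a given size buy if its reallocation depends on turnout?}

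Our benchmark is the \emph{first best}, the highest expected maximum quality among all symmetric strategy profiles whose expected production cost fits within the budget. We obtain four results.
\begin{itemize}
\item The monotonicity behind the structural barrier and the full refund in the EFRM each limit the worst-case ratio to $1/2$ in a large market, whatever the fee (Proposition~\ref{prop:half}).
\item Without these restrictions, we find the optimal worst-case ratio exactly for every fee (Theorem~\ref{thm:main}). The mechanisms behind it have a unique symmetric equilibrium, and their refund rule does not depend on the cost function.
\item Every positive fee beats $1/2$, and a small fee gains an amount proportional to its square root. The ratio tends to $1$, but reaching $1-\varepsilon$ takes a fee of $\exp\big((1+o(1))\varepsilon^{-1}\ln^2(1/\varepsilon)\big)$ (Theorem~\ref{thm:rates}).
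\item With $n$ potential creators and no limit on the fee, paying by rank loses a fraction $(\ln n+O(1))/n$ in the worst case (Theorem~\ref{thm:pool}).
\end{itemize}

The gain has a simple source. A prize that is contested only in unusually crowded rounds is worth little to a mediocre item, which is very unlikely to win such a round. Creators therefore concentrate their spending on their best items. The fees supply the money for a large prize in those rare rounds, and the risk of losing the fee keeps the usual turnout low.

After reviewing related work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:structural} describes equilibria and the limit of $1/2$, and Section~\ref{sec:strategic} gives the optimal guarantees. The proofs are in the appendix.

\paragraph{Related work}
Rank-order contests among identical players were analysed by \citet{GH88}, \citet{BK98} and \citet{FNS20}. \citet{GHS26} recently characterised optimal nonnegative prizes for many objectives, including maximum quality, at a fixed turnout. A factor of two between total and winning effort also appears in \citet{CHS19}. In a model with private abilities, \citet{LLLQY26} show that optimal shortlisting attains $2/3$ of the highest ability in the limit.

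Entry fees are known to help in other settings. \citet{GM12} show that, when participation is costly, a small fee rebated to the winner can improve the best contribution. \citet{FJL15} and \citet{LL19} design contests with stochastic entry to maximise total effort. \citet{LLWZ18} approach the utmost total effort with exploding negative prizes, in mechanisms that may use effort levels as well as ranks.

The closest work is \citet{LL23}, who maximise total effort under private abilities with negative, entry-dependent rank prizes. Their optimum already combines equal sharing with winner-take-all, so that idea is theirs. To our knowledge, the exact guarantee for maximum quality under a bounded fee and convex costs is new, as are the three rates above.

\section{Model}\label{sec:model}

A creator either stays out and gets utility $0$, or enters with one item of quality $q\in[0,1]$. Creators are risk neutral and share a cost function $c$ that is continuous, convex and strictly increasing, with $c(0)=0$. The platform's budget is $1$. As in the structural barrier theorem of \citet{ZXC}, we assume $c(1)>1$. We write $\psi=c^{-1}$, which is concave. The \emph{turnout} $N$ is the number of entrants.

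\begin{definition}[Turnout-Contingent Reallocation Mechanism (TRM)]
A TRM with fee $\xi$ charges each entrant $\xi$. At turnout $m$ it pays $\xi+a_i^m$ to the creator ranked $i$-th, with ties broken at random. The net rewards satisfy
\[
a_1^m\ge\dots\ge a_m^m\ge-\xi,\qquad \sum_{i=1}^m a_i^m\le1\qquad\text{for every }m.
\]
\end{definition}
Thus payments are nonnegative and the budget holds at every turnout. The EFRM is a special case in which all net rewards are nonnegative.

\paragraph{Entry}
Creators choose entry and quality simultaneously, without seeing the turnout. In a \emph{pool} of $n\ge2$ creators, each enters with probability $\rho$, so $N$ is binomial with mean $\lambda=n\rho$. In the \emph{open market} the supply of creators is unlimited. Following \citet{Myerson}, $N$ is then Poisson with a finite mean $\lambda$, and so is the number of rivals that a potential entrant faces. In both markets we write
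\[
p_m=\PP(N=m),\qquad\theta=\PP(N\ge1).
\]
An entrant finds the turnout to be $m$ with probability $mp_m/\lambda$.

\paragraph{Nash Equilibrium (NE)}
We study symmetric profiles $(\lambda,F)$, where entrants draw their qualities independently from the CDF $F$. Let $g(q)$ be the expected net reward of entering with quality $q$.

\begin{definition}
The profile $(\lambda,F)$ is a NE with profit $\tau\ge0$ if $g(q)-c(q)\le\tau$ for all $q$, equality holds $F$-almost surely when $\lambda>0$, and $\tau=0$ unless the market is a pool with $\rho=1$.
\end{definition}

\paragraph{First best}
Let $q_{\max}$ be the highest quality produced, or $0$ if nobody enters. The objective is the $L^\infty$ metric $W(\lambda,F)=\E[q_{\max}]$. Call a profile \emph{affordable} if $\lambda\,\E_F[c(q)]\le1$, and let $\OPT(c)$ be the supremum of $W$ over affordable profiles. Participation is voluntary, so $\OPT(c)$ bounds the symmetric equilibria of every reward rule, including rules that measure quality exactly and meet the budget only in expectation. For the open market, define
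\[
R(\xi)=\inf_c\ \sup\ \frac{W(\lambda,F)}{\OPT(c)},
\]
where the supremum is over TRMs with fee $\xi$ and their NE. Define $R_n$ in the same way for a pool of $n$ creators, allowing any fee.

Our upper bounds use the linear costs $c(q)=Cq$. The profile with $\lambda=1/C$ and all qualities equal to $1$ is affordable, so in either market
\begin{equation}\label{eq:linear}
\frac{W}{\OPT(c)}\le\frac{\E[c(q_{\max})]}{C(1-e^{-1/C})},\qquad\text{and}\qquad C(1-e^{-1/C})\to1\ \text{ as }C\to\infty.
\end{equation}

\section{Structural Barriers}\label{sec:structural}

We first describe the equilibria. Give each entrant an independent uniform \emph{label} $u\in[0,1]$ and the quality $Q(u)$, where $Q$ is the nonincreasing quantile function of $F$. Breaking ties by label, an entrant with label $u$ has rank $i$ out of $m$ with probability $b_i^m(u)=\binom{m-1}{i-1}u^{i-1}(1-u)^{m-i}$. Her expected net reward is
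\[
h(u)=\sum_{m\ge1}\frac{mp_m}{\lambda}\sum_{i=1}^m a_i^m\,b_i^m(u).
\]
The smallest label has density $w(u)=\lambda e^{-\lambda u}$ in the open market and $w(u)=\lambda(1-\rho u)^{n-1}$ in a pool. This density has total mass $\theta$, and $W=\int_0^1Qw\dd u$. The next lemma adapts the standard equilibrium argument \citep{BK98,GM12,ZXC}.

\begin{lemma}\label{lem:eq}
Fix a TRM and an entry rate $\lambda>0$ in either market.
\begin{enumerate}
\item Every NE with this entry rate has profit $\tau=h(1)$ and satisfies $\E[c(q_{\max})]\le\int_0^1(h-\tau)w\dd u$.
\item If $h(1)=0<h(0)\le c(1)$, exactly one NE has this entry rate, and it has $Q=\psi\circ h$.
\end{enumerate}
\end{lemma}

The hypotheses under which \citet{ZXC} obtain their two barriers both limit what a fee can do.

\begin{proposition}\label{prop:half}
Suppose that a TRM satisfies either (a) $a_i^{m+1}\le a_i^m$ for all $i\le m$, or (b) $a_m^m\ge0$ for all $m$. Then every NE has $\E[c(q_{\max})]\le1/2$ in the open market, and $\E[c(q_{\max})]\le n/(2n-1)$ in a pool of $n$ creators.
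\end{proposition}

By \eqref{eq:linear}, the same numbers bound the worst-case ratios of these mechanisms. To do better, some rank must be paid more when more creators arrive, and some creator must risk losing money. In the open market, giving up (a) does not remove the structural barrier, since at any NE an additional creator is unable to profit.

\paragraph{Example: a pool of 3 creators}
Let $c(q)=2q$ and $\xi=2$. Take the net rewards $(1)$, $(\frac12,\frac12)$ and $(5,-2,-2)$ at turnouts $1$, $2$ and $3$. At $\rho=\frac12$ we get $h(u)=\frac74(1-u)^2$, so Lemma~\ref{lem:eq} gives a NE with
\[
W=\int_0^1\tfrac78(1-u)^2\cdot\tfrac32\big(1-\tfrac u2\big)^2\dd u=\tfrac{217}{640}\approx0.339.
\]
No EFRM exceeds $0.3$. Admitting exactly two creators to a Top-1 contest gives $1/3$.

\section{Strategic Barriers}\label{sec:strategic}

\subsection{Strategic Barriers in the Open Market}

Let $U_{i:m}$ be the $i$-th smallest of $m$ independent uniform variables on $[0,1]$, and put
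\[
v_{m,i}=\frac m\lambda\int_0^1b_i^mw\dd u=\frac{\E[w(U_{i:m})]}{\lambda},\qquad v_m=v_{m,1}.
\]
Since $w$ decreases, $v_{m,i}$ decreases in $i$ and $v_m$ increases in $m$. In the open market, $v_m=m\int_0^1(1-u)^{m-1}e^{-\lambda u}\dd u$.

Think of $s_m$ as the \emph{stake} at turnout $m$, meaning the money that is awarded by rank rather than shared equally. The fee limits each stake, and voluntary entry limits the expected stake. This leads to the linear program
\begin{equation}\label{eq:lp}
V(\xi,\lambda)=\max\Big\{\sum_{m\ge2}p_ms_mv_m\ :\ 0\le s_m\le1+m\xi,\quad\sum_{m\ge2}p_ms_m\le\theta\Big\}.
\end{equation}
This is a fractional knapsack problem, solved by filling the largest turnouts first. The total capacity is $\theta-p_1+\xi(\lambda-p_1)$, which is at least $\theta$ exactly when $\lambda\ge\lambda_\xi:=\ln(1+1/\xi)$. In that case the solution has a threshold $M\ge2$:
\begin{equation}\label{eq:threshold}
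s_m=0\ \ (m<M),\qquad 0<s_M\le1+M\xi,\qquad s_m=1+m\xi\ \ (m>M),\qquad\sum_mp_ms_m=\theta.
\end{equation}

With convex costs, the whole stake should not always go to the winner. We divide it so as to imitate an affordable \emph{target} profile $(\lambda',F')$. Let $X$ be the nonincreasing quantile function of $c(q_{\max})$ under the target, extended by $X(z)=0$ for $z\ge1$.

\begin{algorithm}[H]
\caption{Threshold Reallocation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Fee $\xi>0$, entry rate $\lambda\ge\lambda_\xi$, target quantile function $X$.
\STATE Take the threshold $M$ and the stakes $s_m$ from \eqref{eq:threshold}.
\STATE At turnout $m<M$, refund all fees and share the budget equally: $a_i^m=1/m$.
\STATE At turnout $m\ge M$, put $z_i=\frac{\lambda}{m\theta v_m}\sum_{j\le i}v_{m,j}$ for $0\le i\le m$. Let $\beta_i^m$ be the average of $X$ over $[z_{i-1},z_i]$, and set
\[
a_i^m=\frac{1-s_m}{m}+\frac{\lambda s_m}{m\theta}\,\beta_i^m.
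\]
\end{algorithmic}
\end{algorithm}

Let $\lambda_0\approx1.594$ be the positive root of $\lambda=2(1-e^{-\lambda})$, and let $\lambda_*=\max\{\lambda_0,\lambda_\xi\}$.

\begin{theorem}[Value of an Entry Fee]\label{thm:main}
In the open market, the following hold for every $\xi>0$.
\begin{enumerate}
\item Under any TRM with fee $\xi$, every NE with entry rate $\lambda>0$ has $\E[c(q_{\max})]\le V(\xi,\lambda)$.
\item Let $\lambda\ge\lambda_*$. For every cost function and every affordable target with $W(\lambda',F')>0$, Algorithm~\ref{alg} defines a TRM with fee $\xi$ and a unique NE. This NE has entry rate $\lambda$ and satisfies
\[
W\ge V(\xi,\lambda)\cdot W(\lambda',F').
\]
\item $\displaystyle R(\xi)=\sup_{\lambda>0}V(\xi,\lambda)=\sup_{\lambda\ge\lambda_*}V(\xi,\lambda)$.
\end{enumerate}
\end{theorem}

Part 2 is the main step. It shows that the bound obtained from linear costs can be met for every convex cost, with the same entry rate, threshold and stakes. Only the division of the stakes uses $c$.

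\paragraph{Example: a fee of twice the budget}
For $\xi=2$ and $\lambda=3$, the threshold is $M=6$ and $V(2,3)\approx0.68$. In more than $91\%$ of rounds the turnout is below the threshold and all fees are refunded.

\begin{theorem}[Small and Large Fees]\label{thm:rates}
\[
R(\xi)=\frac12+(1+o(1))\sqrt{\frac{\xi}{8\pi}}\quad(\xi\to0),\qquad
R(\xi)=1-(1+o(1))\frac{(\ln\ln\xi)^2}{\ln\xi}\quad(\xi\to\infty).
\]
\end{theorem}

Since $R$ is nondecreasing, it follows that $1/2<R(\xi)<1$ for every $\xi>0$. For a small fee, it is asymptotically optimal to attract $1/\xi$ creators and hold the contest whenever turnout exceeds roughly its median. For a large fee, it is asymptotically optimal to attract only $\ln\ln\xi$ creators and hold the contest at a turnout of about $\ln\xi/\ln\ln\xi$.

\subsection{Strategic Barriers in a Finite Pool}

In a pool, turnout cannot exceed $n$. This leaves a gap to the first best even when the fee is unrestricted.

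\begin{theorem}\label{thm:pool}
For all sufficiently large $n$,
\[
1-\frac{\ln n+3}{n}\le R_n\le1-\frac{\ln n}{n}.
\]
The lower bound is achieved by mechanisms with a unique NE, at which no creator gains by entering under several accounts and paying a fee for each.
\end{theorem}

By comparison, Proposition~\ref{prop:half} bounds the ratio by $n/(2n-1)$ for all nonnegative rank prizes and all EFRMs. The mechanisms of Theorem~\ref{thm:pool} hold a contest only when the whole pool enters, and their fees are superexponential in $n$. They show how little is lost by observing only ranks, and are not meant for practical use.

\section{Conclusion}

We determined how much of the first-best maximum quality an entry fee can secure when its reallocation depends on turnout. A threshold refund rule gives the optimal guarantee. Small fees have a disproportionately large effect, whereas approaching the first best takes enormous ones.

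The analysis assumes identical, risk-neutral creators who play symmetrically and produce before learning the turnout. Risk aversion would make rare, large stakes less effective. We also leave open the exact ratio when both the pool and the fee are bounded, and the value of a bounded fee when creators can open several accounts.

\appendix

\section{Summary of Related Work}

\begin{center}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Paper}&\textbf{Rank-order mechanisms}&\textbf{Relevant result}\\
\midrule
\citet{GM12}&Fee rebated to the winner; costly entry&A small fee can improve maximum quality\\
\citet{LL23}&Negative, entry-dependent prizes; private abilities&Optimal prizes for total effort\\
\citet{ZXC}&Fully refunded fee; fixed turnout&Optimal reallocation for average and maximum quality\\
\citet{GHS26}&Nonnegative prizes; fixed turnout&Optimal prizes for nonconvex objectives\\
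This paper&Bounded fee; turnout-contingent refunds&Exact worst-case ratio to the first best\\
\bottomrule
\end{tabularx}
\end{center}

\section{Proof of Lemma~\ref{lem:eq}}

Since $|a_i^m|\le1+m\xi$, the series for $h$ converges uniformly and $h$ is continuous. The derivative of $\sum_ia_i^mb_i^m$ is $-(m-1)\sum_{i<m}(a_i^m-a_{i+1}^m)b_i^{m-1}$, so $h$ is either constant or strictly decreasing. The reward $g(q)$ is the average of $h$ over $[1-F(q),1-F(q-)]$, or the value of $h$ there if this interval is a point. In particular, at a NE we have $h(1)\le g(0)\le\tau$.

If $h$ is constant, then $g=c+\tau$ holds $F$-almost surely only if $h\equiv\tau$ and all qualities are $0$. Part 1 follows in this case.

Let $h$ be strictly decreasing. If $F$ had an atom at $q<1$, every $q'>q$ would have $g(q')\ge h(1-F(q))>g(q)$, and a slight increase in quality would be profitable. So the only possible atom is at $1$. Call its mass $y$. We have
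\[
\lambda\int_0^1h\dd u=\sum_{m\ge1}p_m\sum_ia_i^m\le\theta\le\lambda,
\]
so $y=1$ would give $g(1)\le1<c(1)$. Hence $y<1$.

Almost everywhere on $(y,1)$ we have $h-\tau=c(Q)\ge0$. Continuity gives $h(1)\ge\tau$, and so $h(1)=\tau$. If $y>0$, then on $(0,y)$ the constant $c(Q)=c(1)$ equals the average of $h-\tau$. Both $h$ and $w$ decrease, so Chebyshev's integral inequality gives $\int_0^yc(Q)w\le\int_0^y(h-\tau)w$. This proves part 1.

For part 2, take $Q=\psi\circ h$. Then $g=c$ on $[0,Q(0)]$, and $g=h(0)<c$ above $Q(0)$, so this is a NE. Any NE with the same entry rate has $\tau=0$. It also has $y=0$, because otherwise $c(1)<h(0)$. Hence it satisfies $c(Q)=h$. \qed

\section{Proof of Proposition~\ref{prop:half}}

Either hypothesis gives $\sum_{i\le k}a_i^m\le1$ for all $k\le m$. Under (a), compare with turnout $k$. Under (b), add the remaining rewards.

We may assume $\lambda>0$. The entrants with labels at most $x$ occupy the top ranks, so together they receive at most $1$, and they receive $0$ if there are none. Taking expectations gives $\lambda\int_0^xh\le\int_0^xw$ for every $x$. Since $w$ is nonnegative and decreasing, integration by parts yields $\int_0^1(\lambda h-w)w\le0$. By Lemma~\ref{lem:eq}, $\E[c(q_{\max})]\le\lambda^{-1}\int_0^1w^2$. The right side equals $(1-e^{-2\lambda})/2$ in the open market and $\frac{n}{2n-1}\big(1-(1-\rho)^{2n-1}\big)$ in a pool. \qed

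\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part 1]
This argument applies to both markets. Put $s_m=\sum_i(a_i^m-a_m^m)$. Then $s_1=0$ and $0\le s_m\le1-ma_m^m\le1+m\xi$. Lemma~\ref{lem:eq} gives $\sum_mmp_ma_m^m=\lambda h(1)=\lambda\tau\ge0$, and hence $\sum_mp_ms_m\le\theta$. The same lemma gives
\begin{equation}\label{eq:upper}
\E[c(q_{\max})]\le\int_0^1(h-h(1))w\dd u=\sum_mp_m\sum_i(a_i^m-a_m^m)v_{m,i}\le\sum_{m\ge2}p_ms_mv_m.
\end{equation}
In the open market, the right side is at most $V(\xi,\lambda)$.
\end{proof}

For part 2 we need two lemmas about a fixed turnout $m\ge2$ in the open market. Write $\omega_i=\int_0^1b_i^mw\dd u=\lambda v_{m,i}/m$. Then $\sum_i\omega_i=\theta$, and the points of Algorithm~\ref{alg} satisfy $z_i-z_{i-1}=\omega_i/(\theta v_m)$.

\begin{lemma}\label{lem:cells}
We have $v_{m,i}\ge v_m(1-z_{i-1})$ for all $i$. If $\lambda\ge\lambda_0$, then $z_{m-1}\ge1$.
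\end{lemma}

\begin{proof}
For $j<m$, we have $\PP(U_{j:m}\le u<U_{j+1:m})=\binom mju^j(1-u)^{m-j}$. This is $u/j$ times the density of $U_{j:m}$. Therefore
\[
v_{m,j}-v_{m,j+1}=\frac\lambda j\,\E\big[U_{j:m}e^{-\lambda U_{j:m}}\big]\le\frac\lambda j\cdot\frac{j}{m+1}\,v_{m,j}\le\omega_j,
\]
because an increasing and a decreasing function of $U_{j:m}$ are negatively correlated. Summing over $j<i$ gives $v_{m,i}\ge v_m-\theta v_mz_{i-1}\ge v_m(1-z_{i-1})$.

The second claim says that $\theta-\omega_m\ge\theta v_m$. Since $1-v_m=\lambda\int_0^1(1-u)^me^{-\lambda u}\dd u$, this is equivalent to $r_m\le\theta$, where
\[
r_m=\frac{\omega_m}{1-v_m}=e^{\lambda}\,\frac{\int_0^1u^{m-1}e^{-\lambda u}\dd u}{\int_0^1u^me^{\lambda u}\dd u}.
\]
The quotient $r_{m+1}/r_m$ is the mean of the density proportional to $u^{m-1}e^{-\lambda u}$, divided by the mean of the density proportional to $u^me^{\lambda u}$. The likelihood ratio $ue^{2\lambda u}$ is increasing, so $r_{m+1}\le r_m$. It remains to check $m=2$. There $z_1=\lambda/(2\theta)$, which is at least $1$ when $\lambda\ge\lambda_0$.
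\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\lambda\ge\lambda_0$ and let the target be affordable. Then $c(1)\ge\beta_1^m\ge\dots\ge\beta_m^m=0$, and
\[
\frac{\lambda}{m\theta}\sum_i\beta_i^m\le1,\qquad\sum_i\omega_i\,\psi(\beta_i^m)\ge\theta v_m\,W(\lambda',F').
\]
\end{lemma}

\begin{proof}
The function $X$ is nonincreasing, takes values in $[0,c(1)]$, and vanishes beyond $1\le z_{m-1}$. This gives the first claim.

Let $T(x)=\PP(c(q_{\max})>x)$ under the target. Poisson entry gives $T(x)=1-\exp\big(-\lambda'\,\PP_{F'}(c(q)>x)\big)$. By Fubini's theorem,
\[
\int_0^1\frac{X(z)}{1-z}\dd z=\int_0^\infty\!\!\int_0^{T(x)}\frac{\dd z}{1-z}\dd x=\lambda'\,\E_{F'}[c(q)]\le1.
\]
For $z_{i-1}\le z<1$, Lemma~\ref{lem:cells} gives $v_m/v_{m,i}\le1/(1-z)$. Hence
\[
\frac{\lambda}{m\theta}\sum_i\beta_i^m=\sum_i\frac{v_m}{v_{m,i}}\int_{z_{i-1}}^{z_i}X\dd z\le\int_0^1\frac{X(z)}{1-z}\dd z\le1.
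\]
Finally, Jensen's inequality on each interval gives
\[
\sum_i\omega_i\psi(\beta_i^m)=\theta v_m\sum_i(z_i-z_{i-1})\psi(\beta_i^m)\ge\theta v_m\int_0^1\psi(X)\dd z=\theta v_m\,W(\lambda',F').\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
By Lemma~\ref{lem:transfer}, the net rewards are ordered and sum to at most $(1-s_m)+s_m=1$. The last one is $\ell_m=(1-s_m)/m\ge-\xi$. So the algorithm defines a TRM with fee $\xi$.

Since $\ell_1=1$, there is no NE without entry. Let $N_t$ denote a Poisson variable of mean $t$. At entry rate $t>0$ we have $h(1)=\E[\ell_{1+N_t}]$. By \eqref{eq:threshold}, the sequence $\ell_m$ is nonincreasing and not constant, so this expectation is strictly decreasing in $t$. At $t=\lambda$ it equals $\lambda^{-1}\sum_{m\ge1}p_m(1-s_m)=0$. By Lemma~\ref{lem:eq}, no other entry rate can occur in a NE.

Put $\sigma_m=p_ms_m/\theta$, so that $\sum_m\sigma_m=1$. At entry rate $\lambda$,
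\[
h(u)=\sum_{m\ge M}\sigma_m\sum_i\beta_i^mb_i^m(u).
\]
Each $\beta_1^m$ lies in $(0,c(1)]$, since $W(\lambda',F')>0$. So $0<h(0)\le c(1)$, and Lemma~\ref{lem:eq} gives a unique NE. By concavity of $\psi$ and Lemma~\ref{lem:transfer},
\[
W=\int_0^1\psi(h)w\dd u\ge\sum_m\sigma_m\sum_i\psi(\beta_i^m)\int_0^1b_i^mw\dd u\ge\sum_m\sigma_m\theta v_m\,W(\lambda',F')=V(\xi,\lambda)\,W(\lambda',F').\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3]
Part 1 and \eqref{eq:linear} give $R(\xi)\le\sup_{\lambda>0}V(\xi,\lambda)$. Part 2 gives $R(\xi)\ge\sup_{\lambda\ge\lambda_*}V(\xi,\lambda)$. It remains to show that $V(\xi,\cdot)$ is nondecreasing on $(0,\lambda_*]$.

Substituting $t=\lambda u$ in the formula for $v_m$ gives
\begin{equation}\label{eq:pv}
p_mv_m=\int_0^\lambda e^{-2t}\,\PP(N_{\lambda-t}=m-1)\dd t.
\end{equation}
For $\lambda\le\lambda_\xi$, every stake in \eqref{eq:lp} is at its upper limit. Then
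\[
V(\xi,\lambda)=\int_0^\lambda e^{-2t}\,\E\big[(1+\xi+\xi N_{\lambda-t})\ind\{N_{\lambda-t}\ge1\}\big]\dd t,
\]
which increases with $\lambda$.

For $\lambda_\xi\le\lambda\le\lambda_0$, write $V=\sum_m\sigma_m\theta v_m$. For $k\ge2$, \eqref{eq:threshold} gives
\[
\sum_{m\ge k}\sigma_m=\min\big\{1,\ \E[(1+\xi N)\ind\{N\ge k\}\mid N\ge1]\big\}.
\]
The law of $N$ given $N\ge1$ increases with $\lambda$ in the likelihood ratio order, so $\sigma$ increases stochastically. Since $\theta v_m$ increases in $m$, it suffices to show that it also increases in $\lambda$ for each $m\ge2$.

Direct integration gives $\theta v_2=2r(1-r)$ with $r=\theta/\lambda$. On $(0,\lambda_0]$, $r$ decreases from $1$ to $1/2$, so $\theta v_2$ increases. Moreover, $-\partial_\lambda\ln v_m$ is the mean of the density proportional to $(1-u)^{m-1}e^{-\lambda u}$, and this mean decreases in $m$. Thus $\partial_\lambda\ln(\theta v_m)\ge\partial_\lambda\ln(\theta v_2)\ge0$.
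\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}

We have $1-v_m=\lambda\int_0^1(1-u)^me^{-\lambda u}\dd u=\lambda v_{m+1}/(m+1)$. Using $1-u\le e^{-u}$ gives the lower bound below, and applying that bound to $v_{m+1}$ gives the upper bound:
\begin{equation}\label{eq:v}
\frac{m}{m+\lambda}\le v_m\le\frac{m+1}{m+1+\lambda}.
\end{equation}
These also hold for $m=0$ if we set $v_0=0$.

\paragraph{Small fees}
By Theorem~\ref{thm:main} we may assume $\lambda\ge\lambda_\xi$, and $\lambda_\xi\to\infty$ as $\xi\to0$. All error terms below are uniform over such $\lambda$. Take the stakes \eqref{eq:threshold} and put
\[
D=(s_N-1)\ind\{N\ge1\},\qquad Z=\frac{N-\lambda}{\sqrt\lambda},\qquad A=\xi\lambda.
\]
Then $\E D=0$ and $-1\le D\le\xi N=A+\sqrt{A\xi}\,Z$. Taking expectations in $(D+1)(\xi N-D)\ge0$ gives $\|D\|_2^2\le A+\sqrt{A\xi}\,\|D\|_2$. Hence $\|D\|_2\le(1+\sqrt\xi)\sqrt A$.

By \eqref{eq:pv}, $\sum_{m\ge1}p_mv_m=(1-e^{-2\lambda})/2$, and $e^{-2\lambda}\le\xi^2$. So $V=\frac12+\E[Dv_N]+O(\xi^2)$. The identity
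\[
\frac{m}{m+\lambda}=\frac12+\frac{m-\lambda}{4\lambda}-\frac{(m-\lambda)^2}{4\lambda(m+\lambda)}
\]
and \eqref{eq:v} show that $v_N$ differs from $\frac12+Z/(4\sqrt\lambda)$ by at most $(1+Z^2/4)/\lambda$. As $\E Z^4=3+1/\lambda$, the Cauchy--Schwarz inequality bounds the resulting error by $O(\sqrt A/\lambda)=o(\sqrt\xi)$. Thus
\begin{equation}\label{eq:small}
V(\xi,\lambda)=\frac12+\frac{\sqrt\xi}{4}\cdot\frac{\E[DZ]}{\sqrt A}+o(\sqrt\xi).
\end{equation}

For the upper bound, the central limit theorem and $\E Z^2=1$ allow us to couple $Z$ with a standard normal $G$ so that $\|Z-G\|_2\to0$. Then $\E[DZ]=\E[DG]+o(\sqrt A)$. Let $\varphi$ and $\Phi$ be the normal density and CDF, and define $z$ by $\Phi(z)=A/(1+A)$. Using $\E D=0$ and the bounds on $D$,
\begin{align*}
\E[DG]=\E[D(G-z)]&\le A\,\E(G-z)^++\E(z-G)^++\sqrt{A\xi}\,\|(G-z)^+\|_2\\
&\le(1+A)\varphi(z)+\sqrt{A\xi}\,\big(1+\max\{0,-z\}\big).
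\end{align*}
For small $\xi$ we have $\Phi(z)\ge\xi/2$, so $-z\le\sqrt{2\ln(2/\xi)}$ and the last term is $o(\sqrt A)$. Comparing the Gaussian measure of a centred square with that of its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently, $\varphi(z)^2\le\frac2\pi\Phi(z)(1-\Phi(z))$, which says that $(1+A)\varphi(z)\le\sqrt{2A/\pi}$. By \eqref{eq:small}, $V\le\frac12+(1+o(1))\sqrt{\xi/(8\pi)}$.

For the lower bound take $\lambda=1/\xi$, so that $A=1$. Then $D=-1$ when $1\le N<M$, and $D=1+\sqrt\xi Z$ when $N>M$. Also $|D|\le1+\sqrt\xi|Z|$ and $\max_mp_m\to0$. It follows that $\|D-\operatorname{sgn}(N-M)\|_2\to0$. Since $\E D=0$, the central limit theorem forces $(M-\lambda)/\sqrt\lambda\to0$. Hence $\|D-\operatorname{sgn}Z\|_2\to0$ and $\E[DZ]\to\E|G|=\sqrt{2/\pi}$. Now \eqref{eq:small} gives the matching bound.

\paragraph{Large fees}
Let $L=\ln\xi\to\infty$. For the lower bound take $\lambda=\ln L$ and $m=\lfloor L/\ln L\rfloor$. For large $L$,
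\[
-\ln p_m\le\lambda+m\ln m\le\ln L+L-\frac{L\ln\ln L}{\ln L}\le L.
\]
So the single stake $s_m=\theta/p_m\le\xi$ is feasible in \eqref{eq:lp}. By \eqref{eq:v},
\[
V(\xi,\lambda)\ge\theta v_m\ge\Big(1-\frac1L\Big)\Big(1-\frac\lambda m\Big)=1-(1+o(1))\frac{(\ln L)^2}{L}.
\]

For the upper bound put $\lambda_1=\ln L-2\ln\ln L$. If $\lambda\le\lambda_1$, then $V\le\theta\le1-(\ln L)^2/L$. Suppose that $\lambda\ge\lambda_1$. Fix $\delta>0$ and let $K=(1+\delta)L/(\ln L)^2$. The turnouts $m\ge K\lambda$ contribute to \eqref{eq:lp} at most
\[
\E[(1+\xi N)\ind\{N\ge K\lambda\}]\le(1+\xi)\,\E[NK^{N-K\lambda}]=(1+\xi)K\lambda\,e^{-\lambda(K\ln K-K+1)}.
\]
For large $L$, this decreases in $\lambda\ge\lambda_1$, and at $\lambda_1$ it equals $e^{-(\delta+o(1))L}$. For $m<K\lambda$, \eqref{eq:v} gives $v_m\le1-1/(K+2)$. Therefore $V\le1-1/(K+2)+e^{-(\delta+o(1))L}$. Since $\delta$ is arbitrary, the claim follows. \qed

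\section{Proof of Theorem~\ref{thm:pool}}

\paragraph{Upper bound}
By \eqref{eq:upper}, every NE with $\rho>0$ has $\E[c(q_{\max})]\le\theta v_n$, where now $v_n=\E(1-\rho U_{1:n})^{n-1}$. The first two moments of $U_{1:n}$ are $\frac1{n+1}$ and $\frac{2}{(n+1)(n+2)}$, so
\[
1-\rho\le v_n\le1-\frac{n-1}{n+1}\rho+\rho^2.
\]
If $\rho\le2\ln n/n$ and $n$ is large, then $(1-\theta)v_n\ge(1-\rho)^{n+1}\ge\frac12e^{-n\rho}$. Hence
\[
1-\theta v_n=(1-\theta)v_n+(1-v_n)\ge\tfrac12e^{-n\rho}+\rho-o(1/n)\ge\frac{\ln n+1-\ln2-o(1)}{n}\ge\frac{\ln n}{n}.
\]
For larger $\rho$ we have $1-v_n\ge(2-o(1))\ln n/n$, because $v_n$ decreases in $\rho$. The bound now follows from \eqref{eq:linear}.

\paragraph{Lower bound}
Fix an affordable target of value $W'>0$. Let $x$ be the nonincreasing quantile function of one creator's cost, counting non-entry as cost $0$. Then
\[
n\int_0^1x\dd u\le1,\qquad W'=\int_0^1\psi(x(u))\,n(1-u)^{n-1}\dd u.
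\]
We approximate the top of $x$ by a Bernstein polynomial whose coefficients are interval averages, as in Kantorovich's construction. Set $\rho=\ln n/(n-1)$, so that $\theta\ge1-1/n$. For $i<n$, let $x_i$ be the average of $x$ over $J_i=[(i-1)\rho/n,\,i\rho/n]$, and let $x_n=0$. Then $\rho\sum_ix_i\le1$. Define
\[
a_i^m=\frac1m\quad(m<n),\qquad a_i^n=\frac{1-\theta\rho^{-n}}{n}+\frac{\theta x_i}{\rho^{n-1}}.
\]
This is a TRM for every fee $\xi\ge-a_n^n$.

At entry probability $\rho$ we have $h=\theta\sum_ix_ib_i^n$, so $h(1)=0<h(0)\le c(1)$. The last net reward $a_m^m$ strictly decreases in $m$, so $h(1)$ strictly decreases in the entry probability. It is negative when everyone enters, and $a_1^1=1$ rules out a NE without entry. By Lemma~\ref{lem:eq} the NE is unique.

Concavity of $\psi$ and convexity of $u\mapsto(1-\rho u)^{n-1}$ give
\[
W\ge\theta\sum_{i<n}\psi(x_i)\,\rho\,\E(1-\rho U_{i:n})^{n-1}\ge\theta\sum_{i<n}\psi(x_i)\,\rho\,(1-\rho i/n)^{n-1}.
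\]
By Jensen's inequality, the interval $J_i$ contributes at most $\psi(x_i)\,\rho\,(1-\rho(i-1)/n)^{n-1}$ to $W'$. Bernoulli's inequality gives
\[
\Big(\frac{1-\rho i/n}{1-\rho(i-1)/n}\Big)^{n-1}\ge1-\frac{\rho}{1-\rho}.
\]
The intervals cover $[0,\ln n/n]$, which has mass at least $1-1/n$ under the density $n(1-u)^{n-1}$. Since $\psi(x)$ is nonincreasing, they contribute at least $(1-1/n)W'$. Altogether,
\[
\frac{W}{W'}\ge\Big(1-\frac1n\Big)^2\Big(1-\frac{\rho}{1-\rho}\Big)=1-\frac{\ln n+2+o(1)}{n},
\]
uniformly over cost functions and targets.

Finally, to allow for several accounts, set $a_i^m=-\xi$ for $m>n$. At any turnout, the positive net rewards sum to at most a constant $B$ that does not depend on $\xi$. A creator who enters with two or more accounts forfeits all her fees whenever the other $n-1$ creators enter. Her expected net reward is therefore at most $B-2\xi\rho^{n-1}$, which is negative for large $\xi$. \qed

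\end{document}
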